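\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}

\title{Enclosing Functional Subdifferentials:
$O(\sqrt m/\epsilon)$ Queries for Nonsmooth Finite Sums and
$\Omega(1/\epsilon^2)$ for Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functional subdifferential of Jia and Rinard is a set-valued oracle that
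lowers the query complexity of Lipschitz convex minimization from
$\Theta(\epsilon^{-2})$ to $O(\epsilon^{-1})$. We study whether this gain
extends to finite sums and to saddle-point problems. Our oracles are
\emph{enclosing}: they contain all subgradients from a ball around the query
point, as the Goldstein subdifferential does. For an average of $m$ convex
functions with Lipschitz and oracle constant $L$, over a set of diameter $R$, we
give a randomized method that reaches expected error $\epsilon$ with at most
$60\sqrt m\,LR/\epsilon$ component queries. It makes one projection onto each
returned set. This rate was known with proximal oracles, whereas subgradient
oracles need order $(LR/\epsilon)^2$ queries. When $m\ge LR/\epsilon$, we show
that $\min\{\sqrt m\,LR/\epsilon,\,(LR/\epsilon)^2\}$ is optimal up to a squared
logarithm, for randomized methods and arbitrary query radii. For convex--concave
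saddle-point problems the gain disappears, and the complexity is
$\Theta((LR/\epsilon)^2)$. Both lower bounds are worst-case over the admissible
oracles, the feasible set, and the dimension.
\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:problem}
  \min_{x\in C} f(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
where each $f_i:\R^n\to\R$ is convex and $L$-Lipschitz, and $C$ is a compact
convex set of diameter at most $R$. For a target error $\epsilon$, write
$Q=LR/\epsilon$.

With a subgradient oracle for the components, the dimension-free complexity of
\eqref{eq:problem} is $\Theta(Q^2)$ for every $m$~\cite{NY,NJLS}. Variance
reduction therefore cannot help in the worst case. The usual remedy is to assume
that the proximal map of each $f_i$ is available, which lowers the complexity to
about $m+\sqrt m\,Q$~\cite{WS}. Evaluating that map is itself a nonsmooth
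optimization problem involving $f_i$.

Jia and Rinard~\cite{JR} proposed a different oracle. Their \emph{functional
subdifferential} is a set of approximate subgradients that can be assembled from
the expression defining a function. Their TRAFS algorithm uses it to minimize a
single function in $O(Q)$ iterations. On \eqref{eq:problem}, this costs $O(mQ)$
component queries, and every iteration solves a minimax problem over a Minkowski
sum of $m$ sets. The advantage over stochastic subgradient descent is gone once
$m\ge Q$. This raises the question of how general the escape from $Q^2$ is. Can
these sets do the work of proximal maps when the objective is split into parts?
Do they help when a second player is present?

We answer the first question positively for \emph{enclosing} functional
subdifferentials (Definition~\ref{def:enclosing}). This condition is stronger
than the one in~\cite{JR}. It holds for the Goldstein subdifferential and the
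$\epsilon$-subdifferential, and it is preserved by sums, maxima, affine maps, and
monotone composition (Proposition~\ref{prop:rules}).
Algorithm~\ref{alg:epoch} stores one vector per component. Each step queries one
component and updates its vector by a projection onto the returned set. The method
reaches expected error $\epsilon$ within
\[
  60\sqrt m\,Q
\]
queries (Theorem~\ref{thm:upper}). If $f$ is $\alpha$-strongly convex, then
$O(L\sqrt{m/(\alpha\epsilon)})$ queries suffice (Theorem~\ref{thm:strong}). No
proximal map of a component is evaluated.

A set-valued oracle can also reveal things that a proximal oracle does not, since
one query with a large radius sees distant pieces of a function. Lower bounds for
proximal oracles thus do not carry over. We prove that, for $m\ge2$, every
randomized method needs
\[
  \Omega\bigl(\min\{m\sqrt Q,\ \sqrt m\,Q,\ Q^2\}/\log^2Q\bigr)
\]
queries, whatever radii it chooses (Theorem~\ref{thm:lower}). For all $m\ge Q$,
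the better of our method and stochastic subgradient descent is therefore optimal
up to a factor $O(\log^2 Q)$.

The answer to the second question is negative. Lipschitz convex--concave
saddle-point problems need $\Omega(Q^2)$ queries, even if the oracle encloses the
subgradients from a ball in both variables at once (Theorem~\ref{thm:saddle}).
The ordinary subgradient method is then optimal up to a constant.

These results have the following limits. For $m<Q$, our finite-sum bounds leave a
gap of $\sqrt{Q/m}$, apart from logarithms. The lower bounds use particular
admissible oracles, particular feasible sets known to the algorithm, and very high
dimension. They hold in the model of~\cite{JR}, but we do not prove them for an
oracle that returns exactly the Goldstein subdifferential.

\section{Related work}
Goldstein~\cite{Gol} introduced descent based on the subgradients in a ball, and
Jia and Rinard~\cite{JR} gave the axioms, calculus, and $O(Q)$ method from which
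we start. The ball optimization oracle of Carmon et al.~\cite{Ball} minimizes a
function over a ball to high accuracy. A functional subdifferential reports slopes
without their exact offsets, so it does not directly supply that accuracy.
Diakonikolas and Guzm\'an~\cite{DG} and Lin and Zhang~\cite{LZ} keep the ordinary
subgradient oracle and obtain better bounds under local variation or piecewise
smoothness assumptions. Our upper bounds make no such assumption.

Woodworth and Srebro~\cite{WS} determined the complexity of \eqref{eq:problem}
with proximal oracles up to logarithms. Their upper bound applies accelerated
variance reduction~\cite{Kat} to the Moreau envelopes of the components. Our
method is closer to stochastic primal--dual algorithms~\cite{ZX,CERS,AFC}, which
also use component proximal maps. We borrow the table estimator of
SAGA~\cite{SAGA}, the optimistic gradient step~\cite{RS}, and the idea of querying
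at a running average~\cite{NS,Cut}. The new ingredient is Lemma~\ref{lem:dual}.
It shows that a projection onto an enclosing set can replace the dual proximal
step. The error made in each step is averaged over the run rather than accumulated.

Smooth and bilinear saddle-point problems admit $O(1/\epsilon)$
methods~\cite{Nes,Nem}, with a constant proportional to the norm of the coupling
operator. Ouyang and Xu~\cite{OX} proved matching lower bounds using a bilinear
chain. We use a similar chain, on a feasible set where the Lipschitz constant is
much smaller than the operator norm suggests. Both of our lower bounds use the
standard device of hiding random coordinates behind flat regions, as
in~\cite{WS}. The additional difficulty here is to conceal them at every query
radius.

\section{Notation}
The norm $\norm{\cdot}$ is Euclidean, $B_r[x]$ is the closed ball of radius $r$
around $x$, and $\Pi_K$ is the projection onto a closed convex set $K$. We write
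$\mathbf 1$ for the all-ones vector and $(\cdot)_+$ for the entrywise positive
part. The convex conjugate of $f$ is $f^*$. If $f$ is convex and $L$-Lipschitz on
$\R^n$, then $\operatorname{dom}f^*\subset B_L[0]$, and $\gamma\in\partial f(y)$ is
equivalent to $y\in\partial f^*(\gamma)$~\cite{Roc}. We fix a minimizer $x^\star$
of \eqref{eq:problem} and put $f^\star=f(x^\star)$.

\section{The enclosing functional subdifferential}
\subsection{Introducing the enclosing property}
Let $S$ be an open convex set containing $C$. It is convenient to index the oracle
by a radius.

\begin{definition}[Enclosing functional subdifferential]\label{def:enclosing}
Let $f:\R^n\to\R$ be convex and $L$-Lipschitz. An \emph{enclosing functional
subdifferential} of $f$ over $S$, with constant $L$, assigns to each $x\in S$ and
$r\ge0$ a closed convex set $G_rf(x)\subset B_L[0]$ such that
\begin{align}
  &\partial f(y)\subset G_rf(x)
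     &&\text{for all } y\in B_r[x],\label{eq:E1}\\
  &f(y)\ge f(x)+\ip{g}{y-x}-2Lr
     &&\text{for all } y\in S,\ g\in G_rf(x).\label{eq:E2}
\end{align}
\end{definition}

A \emph{query} for problem \eqref{eq:problem} is a triple $(i,x,r)$ with $x\in S$.
It returns $f_i(x)$ and the whole set $G_rf_i(x)$. Since $S$ is open,
$G_0f_i(x)=\partial f_i(x)$.

\begin{remark}
By \eqref{eq:E1} and convexity,
$f(y)\le f(x)+\max_{g\in G_rf(x)}\ip g{y-x}$ for $y\in B_r[x]$. The definition
in~\cite{JR} asks for this inequality, with an optional quadratic term, in place
of \eqref{eq:E1}. Thus $G_rf$ is a functional subdifferential in their sense, with
slack $2Lr$ and constants $(L,0)$.
\end{remark}

\subsection{Rules for computing enclosing sets}
The following rules parallel the calculus in~\cite{JR}.

\begin{proposition}\label{prop:rules}
Each of the following is an enclosing functional subdifferential.
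\begin{enumerate}
\item For an $L$-Lipschitz convex $f$, the Goldstein set
  $\cl\conv\bigcup_{y\in B_r[x]}\partial f(y)$, and also the
  $\epsilon$-subdifferential with $\epsilon=2Lr$. The constant is $L$.
\item For a $\beta$-smooth, $L_0$-Lipschitz convex $f$ and bounded $S$, the set
  $B_{\beta r}[\nabla f(x)]\cap B_{L_0}[0]$. The constant is
  $\max\{L_0,\ \beta\operatorname{diam}(S)/2\}$.
\item For $\sum_ja_jf_j$ with $a_j\ge0$ and constants $L_j$, the set
  $\sum_ja_jG_rf_j(x)$. The constant is $\sum_ja_jL_j$.
\item For $f(Ax+b)$, where $f$ has constant $L$ over a set containing $AS+b$, the
  set $A^\top G_{\norm Ar}f(Ax+b)$. The constant is $\norm AL$.
\item For a finite maximum $F=\max_jf_j$ with common constant $L$, the convex hull
  of the sets $G_rf_j(x)$ with $f_j(x)\ge F(x)-2Lr$. The constant is $2L$.
\item For $\chi\circ f$, where $\chi$ is convex, nondecreasing, and
  $L_\chi$-Lipschitz and $f$ has constant $L$, the convex hull of all $ag$ with
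  $g\in G_rf(x)$ and $a\in\partial\chi(s)$ for some $|s-f(x)|\le Lr$. The constant
  is $2L_\chi L$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $g\in\partial f(x')$ and $\norm{x'-x}\le r$, then
\[
  f(y)\ge f(x')+\ip g{y-x'}\ge f(x)+\ip g{y-x}-2Lr\qquad\text{for all } y .
\]
This proves part 1. Part 2 follows from convexity and Cauchy--Schwarz. Parts 3 and
4 follow from the sum and chain rules for subdifferentials. In part 5, an index
that is maximal somewhere in $B_r[x]$ satisfies $f_j(x)\ge F(x)-2Lr$, which gives
\eqref{eq:E1}. The same inequality adds $2Lr$ to the error in \eqref{eq:E2}. In
part 6, the chain rule gives \eqref{eq:E1}. Applying part 1 to $\chi$, and then
\eqref{eq:E2} to $f$, gives a total error of at most $4L_\chi Lr$.
\end{proof}

\section{The table projection algorithm}
\subsection{The algorithm and its convergence analysis}
Throughout this section, every $f_i$ has an enclosing functional subdifferential
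with constant $L$. The method runs in epochs, and Algorithm~\ref{alg:epoch}
describes one of them. The first epoch starts from any point of $C$ with
$g_1=\dots=g_m=0$. Each later epoch starts from the point and table returned by
the previous one.

\begin{algorithm}[ht]
\caption{One epoch of table projection}\label{alg:epoch}
\begin{algorithmic}[1]
\Require $y_0\in C$; a table $g_1,\dots,g_m\in B_L[0]$ with mean $\bar g$; an
  integer $N\ge1$; $\lambda>0$
\State $r\gets3\lambda mL/N$,\quad $v_0\gets y_0$
\For{$t=1,\dots,3N$}
  \State $x_t\gets\Pi_C\bigl(v_{t-1}-\tfrac\lambda2\bar g\bigr)$
  \State $y_t\gets\bigl((N+t-1)y_{t-1}+x_t\bigr)/(N+t)$
  \State Draw $i$ uniformly from $\{1,\dots,m\}$ and query $G=G_rf_i(y_t)$
  \State $\Delta_t\gets\Pi_G\bigl(g_i+(x_t-y_t)/\lambda\bigr)-g_i$
  \State $v_t\gets\Pi_C\bigl(v_{t-1}-\tfrac\lambda2(\bar g+\Delta_t)\bigr)$
  \State $g_i\gets g_i+\Delta_t$,\quad $\bar g\gets\bar g+\Delta_t/m$
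\EndFor
\State \Return $y_{3N}$ and the table
\end{algorithmic}
\end{algorithm}

A step uses one projection onto $G$, two projections onto $C$, and $O(n)$ further
operations. If $f_i$ is a maximum of affine functions, for example, the projection
onto $G$ is a quadratic program in its nearly active slopes. All table entries
remain in $B_L[0]$.

The analysis uses one potential per component. Put $\Lambda=\lambda m$ and, for
$s>0$, define
\begin{equation}\label{eq:potential}
  \Psi_i(s,y,g)=\frac\Lambda2\norm g^2+
  \max_\gamma\Bigl\{\ip\gamma{sy-\Lambda g}-sf_i^*(\gamma)-\Lambda\norm\gamma^2\Bigr\}.
\end{equation}
The algorithm never computes the maximizer. It is enough that the maximizer lies
in the set returned by the oracle.

\begin{lemma}\label{lem:sandwich}
If $\norm g\le L$, then
$sf_i(y)-\frac32\Lambda L^2\le\Psi_i(s,y,g)\le sf_i(y)+\frac34\Lambda L^2$.
\end{lemma}
\begin{proof}
For the upper bound, use $\ip\gamma y-f_i^*(\gamma)\le f_i(y)$ and
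$-\ip\gamma g-\norm\gamma^2\le\frac14\norm g^2$. For the lower bound, choose
$\gamma\in\partial f_i(y)$ and use
$\frac12\norm g^2-\ip\gamma g\ge-\frac12\norm\gamma^2$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $x,y^-\in C$, $\norm g\le L$, $s>1$, and $r\ge3\Lambda L/s$. Define
\[
  y=\frac{(s-1)y^-+x}{s},\qquad
  \hat g=\Pi_{G_rf_i(y)}\Bigl(g+\frac{x-y}\lambda\Bigr),\qquad
  \Delta=\hat g-g .
\]
Then
\begin{equation}\label{eq:dual}
  \Bigl(1-\frac1m\Bigr)\Psi_i(s,y,g)+\frac1m\Psi_i(s,y,\hat g)
  \le\Psi_i(s-1,y^-,g)+f_i(y)+\ip{\hat g}{x-y}-\frac\lambda4\norm\Delta^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma$ be the maximizer in $\Psi_i(s,y,g)$. Its optimality condition is
$sy-\Lambda g-2\Lambda\gamma\in s\,\partial f_i^*(\gamma)$, which is equivalent to
\[
  \gamma\in\partial f_i\bigl(y-\Lambda(g+2\gamma)/s\bigr).
\]
The displayed point is within $3\Lambda L/s\le r$ of $y$. Hence
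$\gamma\in G_rf_i(y)$ by \eqref{eq:E1}, and the projection inequality gives
\begin{equation}\label{eq:proj}
  \ip\gamma{x-y}+\lambda\ip{\hat g-\gamma}\Delta\le\ip{\hat g}{x-y}.
\end{equation}

Use $\gamma$ as a candidate in the maximum that defines $\Psi_i(s-1,y^-,g)$. Since
$f_i^*(\gamma)\ge\ip\gamma y-f_i(y)$, we obtain
\begin{equation}\label{eq:time}
  \Psi_i(s,y,g)-\Psi_i(s-1,y^-,g)\le\ip\gamma x-f_i^*(\gamma)
  \le f_i(y)+\ip\gamma{x-y}.
\end{equation}

By strong concavity, the expression maximized in $\Psi_i(s,y,g)$ is at least
$\Lambda\norm{\gamma'-\gamma}^2$ below its maximum at any point $\gamma'$.
Replacing $g$ by $g+\Delta$ therefore gives
\begin{align}
  \Psi_i(s,y,\hat g)-\Psi_i(s,y,g)
  &\le\Lambda\ip g\Delta+\frac\Lambda2\norm\Delta^2+
     \Lambda\max_{\gamma'}\bigl\{-\ip{\gamma'}\Delta-\norm{\gamma'-\gamma}^2\bigr\}
     \notag\\
  &=\Lambda\ip{g-\gamma}\Delta+\frac{3\Lambda}4\norm\Delta^2
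   =\Lambda\ip{\hat g-\gamma}\Delta-\frac\Lambda4\norm\Delta^2 .\label{eq:table}
\end{align}
Add \eqref{eq:time} to $1/m$ times \eqref{eq:table}, and apply \eqref{eq:proj}.
\end{proof}

The negative term in \eqref{eq:dual} pays for the sampling error in the primal
step.

\begin{lemma}\label{lem:epoch}
Conditionally on its inputs, Algorithm~\ref{alg:epoch} satisfies
\begin{equation}\label{eq:epoch}
  4N\,\E[f(y_{3N})-f^\star]\le N\bigl(f(y_0)-f^\star\bigr)
  +\frac{\norm{y_0-x^\star}^2}\lambda+\frac{81}4\lambda mL^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi_t=\frac1m\sum_i\Psi_i(N+t,y_t,g_i)$, using the table after step $t$. Let
$\E_t$ denote expectation conditional on the first $t-1$ steps, which determine
$x_t$ and $y_t$. Let $\bar g$ be the table mean before step $t$, and put
$d_t=\bar g+\Delta_t$. Let $\hat g_i$ be the projection that step $t$ would compute
if it drew $i$. Then $\E_td_t=\frac1m\sum_i\hat g_i$.

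Averaging Lemma~\ref{lem:dual} over $i$ gives
\[
  \E_t\Phi_t\le\Phi_{t-1}+f(y_t)+
  \E_t\Bigl[\ip{d_t}{x_t-y_t}-\frac\lambda4\norm{\Delta_t}^2\Bigr].
\]
Averaging \eqref{eq:E2} at $x^\star$ gives
$f(y_t)+\E_t\ip{d_t}{x^\star-y_t}\le f^\star+2Lr$. Hence
\begin{equation}\label{eq:drift}
  \E_t\Phi_t\le\Phi_{t-1}+f^\star+2Lr+
  \E_t\Bigl[\ip{d_t}{x_t-x^\star}-\frac\lambda4\norm{\Delta_t}^2\Bigr].
\end{equation}

The two projections onto $C$ and Young's inequality yield
\begin{align*}
  \lambda\ip{\bar g}{x_t-v_t}
    &\le\norm{v_{t-1}-v_t}^2-\norm{x_t-v_t}^2,\\
  \lambda\ip{d_t}{v_t-x^\star}
    &\le\norm{v_{t-1}-x^\star}^2-\norm{v_t-x^\star}^2-\norm{v_{t-1}-v_t}^2,\\
  \lambda\ip{\Delta_t}{x_t-v_t}
    &\le\tfrac{\lambda^2}4\norm{\Delta_t}^2+\norm{x_t-v_t}^2 .
\end{align*}
Their sum shows that the bracket in \eqref{eq:drift} is at most
$(\norm{v_{t-1}-x^\star}^2-\norm{v_t-x^\star}^2)/\lambda$. Summing over $t$, and
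using $3N\cdot2Lr=18\Lambda L^2$, gives
\[
  \E\Phi_{3N}\le\Phi_0+3Nf^\star+18\Lambda L^2+\norm{y_0-x^\star}^2/\lambda .
\]
Now apply Lemma~\ref{lem:sandwich} to $\Phi_0$ and $\Phi_{3N}$, and note that
$18+\frac34+\frac32=\frac{81}4$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose each $f_i$ has an enclosing functional subdifferential with constant $L$.
Run epochs $j=1,2,\dots$ with $N=2^j$ and $\lambda=2R/(9L\sqrt m)$. The output
$y^{(j)}$ of epoch $j$ satisfies
\[
  \E f(y^{(j)})-f^\star\le5\sqrt m\,LR\,2^{-j}.
\]
In particular, for $0<\epsilon\le LR$, the expected error is at most $\epsilon$
after at most $60\sqrt m\,LR/\epsilon$ queries.
\end{theorem}
\begin{proof}
Let $e_j$ be the expected error after epoch $j$, so that $e_0\le LR$. With this
$\lambda$, the last two terms of \eqref{eq:epoch} sum to at most $9\sqrt m\,LR$.
Thus
\[
  e_j\le\tfrac14e_{j-1}+\tfrac94\sqrt m\,LR\,2^{-j}.
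\]
The first claim follows by induction, since $\frac52+\frac94\le5$. The first $J$
epochs make fewer than $6\cdot2^J$ queries. Take
$J=\lceil\log_2(5\sqrt m\,LR/\epsilon)\rceil$.
\end{proof}

\begin{remark}
If the components have different constants $L_i>0$, the theorem holds up to an
absolute factor with $L$ equal to their mean $\bar L$. To see this, put
$k_i=\lceil L_i/\bar L\rceil$ and $m'=\sum_ik_i\le2m$. Replace $f_i$ by $k_i$
copies of $m'f_i/(mk_i)$. The average is unchanged, and every new component has
constant at most $2\bar L$.
\end{remark}

\subsection{Convergence analysis for strongly convex functions}
Only the average needs to be strongly convex in the next result.

\begin{theorem}\label{thm:strong}
In the setting of Theorem~\ref{thm:upper}, suppose $f$ is $\alpha$-strongly convex
on $C$. Run epoch $j$ with $N=\lceil11\sqrt{2^{j-1}m}\,\rceil$ and
$\lambda=8/(\alpha N)$. For $0<\epsilon\le L^2/\alpha$, the expected error is at
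most $\epsilon$ after $O(L\sqrt{m/(\alpha\epsilon)})$ queries.
\end{theorem}
\begin{proof}
Strong convexity gives $\norm{y-x^\star}^2\le2(f(y)-f^\star)/\alpha$ on $C$.
Combined with the Lipschitz bound, this gives $e_0\le2L^2/\alpha$. Substituting it
into \eqref{eq:epoch} gives
\[
  e_j\le\frac5{16}e_{j-1}+\frac{81mL^2}{2\alpha N^2}
     \le\frac5{16}e_{j-1}+\frac38\cdot\frac{2L^2}\alpha\,2^{-j}.
\]
By induction, $e_j\le2^{1-j}L^2/\alpha$. The first $J$ epochs make
$O(\sqrt{2^Jm})$ queries.
\end{proof}

\section{Lower bounds}
In this section an algorithm knows the feasible set, the set $S$, and all
parameters. It may be randomized, choose its query radii adaptively, and do
unlimited computation between queries. It must output a feasible point. We use
random instances, so it suffices to analyze deterministic algorithms.

\subsection{Finite sums}
Our instance hides a path in a binary tree. Every node has one secret label in
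each component. To learn which way the path turns at a node, an algorithm must
first collect more than half of that node's labels.

Fix integers $m,h\ge2$ and a large integer $M$. Take the complete binary tree with
depths $0,\dots,h-1$. Choose a uniformly random root-to-leaf path
$w_0,\dots,w_{h-1}$, called the \emph{spine}. Independently, for each $i\le m$,
choose a uniformly random injection $\pi_i$ from the nodes to $\{1,\dots,M\}$. The
variable is $x=(x_1,\dots,x_m)$ with $x_i\in\R^M$. The \emph{labels} of a node $w$
are the coordinates $(i,\pi_i(w))$, and $x[w]\in\R^m$ lists the entries of $x$ at
these labels.

For $\theta\in\{\frac12,1\}$ and $z\in\R^m$, define
\[
  \rho_\theta(z)=\frac1m\max\Bigl\{\ip p{z-\mathbf1}-\tfrac12\norm p^2:
  \ p\in[0,1]^m,\ \textstyle\sum_jp_j\le\theta m\Bigr\}.
\]
The maximizer $p$ is the projection of $z-\mathbf1$ onto the constraint set, and
$\nabla\rho_\theta(z)=p/m$. Also, $p_j=0$ whenever $z_j\le1$. This gives the
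following facts.
\begin{itemize}
\item[(a)] The function $\rho_\theta$ is convex and $m^{-1/2}$-Lipschitz, and
  $\norm{\nabla\rho_\theta(z)-\nabla\rho_\theta(z')}_1\le m^{-1/2}\norm{z-z'}$.
\item[(b)] Its value and gradient depend only on $(z-\mathbf1)_+$. Both vanish if
  no entry of $z$ exceeds $1$.
\item[(c)] If at most $m/2$ entries of $z$ exceed $1$, then $\rho_{1/2}$ and
  $\rho_1$ have the same value and gradient at $z$.
\item[(d)] We have $\rho_1(z)\ge\frac1m\sum_jz_j-\frac32$, and
  $\rho_\theta(a\mathbf1)\le\theta a$ for $a\ge0$.
\end{itemize}

Give each node a \emph{demand}. The root has $D_{w_0}(x)=3h$. A node $w$ with
parent $w^-$ has $D_w(x)=\rho_1(x[w^-])$ if $w$ is on the spine, and
$D_w(x)=\rho_{1/2}(x[w^-])$ otherwise. With $e_1,\dots,e_M$ the standard basis of
$\R^M$, put
\begin{gather*}
  V_i(x)=\sum_wD_w(x)\,e_{\pi_i(w)}-x_i,\qquad f_i(x)=\norm{V_i(x)_+},\\
  C=\bigl\{x:\ \norm x\le4\sqrt{mh^3},\ \norm x_\infty\le3h\bigr\},\qquad
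  S=\operatorname{int}(2C).
\end{gather*}
Call a coordinate \emph{hot} at $x$ if its entry exceeds $1$. A point of $S$ has at
most $P=64mh^3$ hot coordinates.

\begin{lemma}\label{lem:gap}
We have $\min_Cf=0$. If no label of $w_{h-1}$ is hot at $x$, then
$f(x)\ge\frac32\sqrt h$.
\end{lemma}
\begin{proof}
Put $a_w=3h$ on the spine and $a_w=a_{w^-}/2$ off it. Let $x^\star[w]=a_w\mathbf1$,
with all other entries zero. By (d), $V_i(x^\star)\le0$ for every $i$, so
$f(x^\star)=0$. Each subtree hanging off the spine contributes at most
$9h^2\sum_{k\ge1}2^{k-1}4^{-k}=\frac92h^2$ to $\sum_wa_w^2$. Hence
$\norm{x^\star}^2\le\frac{27}2mh^3$ and $x^\star\in C$.

For the second claim, let $b_k$ be the mean entry of $x[w_k]$. Cauchy--Schwarz
bounds $\sqrt h\,f_i(x)$ from below by the sum of the entries of $V_i(x)$ on the
spine. Averaging over $i$ and using (d), we get
\[
  \sqrt h\,f(x)\ge\sum_{k=0}^{h-1}\bigl(D_{w_k}(x)-b_k\bigr)
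  \ge3h-\tfrac32(h-1)-b_{h-1}\ge\tfrac32h . \qedhere
\]
\end{proof}

We next build an oracle that reveals only first-order information about $V_i$ at
the query point, however large the radius. Let $J_i(x)$ be the Jacobian of $V_i$.
Put $U=\{u\in\R^M:u\ge0,\ \norm u\le1\}$ and $L_0=2+9h/\sqrt m$, and define
\begin{equation}\label{eq:hardoracle}
\begin{split}
  G_rf_i(x)=B_{L_0}[0]\cap\bigl\{J_i(x)^\top u+\xi:\
  &u\in U,\ \ip u{V_i(x)}\ge f_i(x)-4r,\\
  &\norm\xi_1\le r\sqrt{2/m}\bigr\}.
\end{split}
\end{equation}

\begin{lemma}\label{lem:oracle}
Each $f_i$ is convex, and \eqref{eq:hardoracle} is an enclosing functional
subdifferential over $S$ with constant $L_0$.
\end{lemma}
\begin{proof}
We have $f_i(x)=\max_{u\in U}\ip u{V_i(x)}$, and the entries of $V_i$ are convex
and continuously differentiable. Thus $f_i$ is convex, and $\partial f_i(x)$
consists of the vectors $J_i(x)^\top u$ with $u$ a maximizer. Different nodes have
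disjoint labels, and each node has at most two children. By (a), $V_i$ and $f_i$
are Lipschitz with constant $1+\sqrt{2/m}\le2$.

Let $\norm{x'-x}\le r$, and let $u$ be a maximizer at $x'$. Then
$\ip u{V_i(x)}\ge f_i(x')-2r\ge f_i(x)-4r$. By (a) and Cauchy--Schwarz,
\[
  \norm{(J_i(x')-J_i(x))^\top u}_1
  \le\frac1{\sqrt m}\sum_{w\ne w_0}u_{\pi_i(w)}\norm{x'[w^-]-x[w^-]}
  \le r\sqrt{2/m}.
\]
This proves \eqref{eq:E1}.

Now let $g=J_i(x)^\top u+\xi$ belong to \eqref{eq:hardoracle}, and let $y\in S$.
Since $\norm{y-x}_\infty\le12h$,
\[
  f_i(y)\ge\ip u{V_i(x)}+\ip{J_i(x)^\top u}{y-x}
  \ge f_i(x)+\ip g{y-x}-\bigl(4+12h\sqrt{2/m}\bigr)r .
\]
The last coefficient is at most $2L_0$, which proves \eqref{eq:E2}.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $\ell=\lceil\log_2(10hm(2P+1))\rceil$, and let $M$ be sufficiently large in
terms of $m$ and $h$. Suppose an algorithm makes at most
$\lfloor m/2\rfloor\lfloor(h-1)/\ell\rfloor$ queries. With probability at least
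$4/5$, no label of $w_{h-1}$ is hot at its output.
\end{lemma}
\begin{proof}
We describe an auxiliary game in which labels are \emph{exposed} together with the
nodes they belong to. A query $(i,x,r)$ first exposes the $i$th label of the root.
Then, for each node $w$ with a previously exposed label that is hot at $x$, it
exposes the $i$th labels of the children of $w$. If $w$ has more than $m/2$ such
labels, the query also discloses which child of $w$, if any, is on the spine.

Suppose that every label hot at $x$ was exposed before this query. By (b) and (c),
the disclosed information determines $V_i(x)$ and $J_i(x)$. Indeed, if the parent
of a node has no hot label, the node's row in $V_i(x)$ and $J_i(x)$ is the same as
that of an unlabeled coordinate. The information therefore determines the true
answer. In the auxiliary game, we always give the algorithm the answer computed
under this supposition.

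Condition on the spine and the history of this game. The unexposed labels are
uniformly distributed among the unused coordinates. A given hot coordinate is
therefore an unexposed label with probability at most $2^h/(M-2^h)$. For large
$M$, with probability at least $9/10$ this happens at none of the query points and
not at the output. On that event, the true run and the auxiliary run coincide.

It remains to show that, with probability at least $9/10$, no label of $w_{h-1}$ is
exposed in the auxiliary game. Call a node \emph{reached} if one of its labels is
exposed. A node other than the root is reached only after its parent. One query
exposes at most $2P+1$ labels, and at most one per node.

Divide the queries into blocks of $\lfloor m/2\rfloor$. Suppose $w_{j\ell}$ is
unreached after $j$ blocks, which is true for $j=0$. Through the end of the next
block, each node in the subtree of $w_{j\ell}$ has at most $m/2$ exposed labels.
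So nothing is disclosed about the spine below $w_{j\ell}$. The event just supposed,
and on that event the history through block $j+1$, are thus determined by the
labels and by $w_0,\dots,w_{j\ell}$. Conditionally on these, $w_{(j+1)\ell}$ is
uniform among $2^\ell$ descendants, of which at most $m(2P+1)$ are reached. It is
reached with probability at most $1/(10h)$. A union bound over the
$\lfloor(h-1)/\ell\rfloor$ blocks completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,Q_0>0$ with the following property. Let $m\ge2$ and
$Q=LR/\epsilon\ge Q_0$. There exist a dimension $n$, a compact convex set
$C\subset\R^n$ of diameter at most $R$, and an open convex set $S\supset C$, such
that every randomized algorithm making at most
\[
  c\,\min\{m\sqrt Q,\ \sqrt m\,Q,\ Q^2\}/\log^2Q
\]
queries has expected error greater than $\epsilon$ on some instance of
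\eqref{eq:problem} with enclosing functional subdifferentials of constant $L$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:gap} and~\ref{lem:hide}, the expected error on our instance
exceeds $\epsilon_0=\sqrt h$. The diameter of $C$ is at most $R_0=8\sqrt{mh^3}$, so
\[
  L_0R_0/\epsilon_0\le88\max\{h\sqrt m,\ h^2\}.
\]
Choose $h=\lfloor\min\{Q/(88\sqrt m),\ \sqrt{Q/88}\}\rfloor$, which makes this
ratio at most $Q$. Rescale the variable and the function values so that $R_0$
becomes $R$ and $L_0$ becomes $L$. The expected error then exceeds $\epsilon$.

Suppose first that $m\le Q^2/(c_1\log Q)^2$. Then $\ell=O(\log Q)$, and
$h\ge2\ell+1$ if the constants $c_1$ and $Q_0$ are large enough.
Lemma~\ref{lem:hide} gives a lower bound of
\[
  \Omega(mh/\ell)=\Omega\bigl(\min\{m\sqrt Q,\ \sqrt m\,Q\}/\log Q\bigr).
\]

For larger $m$, take the instance for accuracy $2\epsilon$ with the largest number
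$m_0$ of components allowed by the first case. Then $m_0\le m$ and
$m_0=\Theta(Q^2/\log^2Q)$. Repeat each component $\lfloor m/m_0\rfloor$ times, and
let the remaining components be zero. This multiplies the objective by a factor in
$[\frac12,1]$ and gives the bound $\Omega(Q^2/\log^2Q)$.
\end{proof}

For $m\ge Q$ we have $m\sqrt Q\ge\sqrt m\,Q$. Theorem~\ref{thm:lower} then matches,
up to $O(\log^2Q)$, the better of Theorem~\ref{thm:upper} and the $O(Q^2)$ bound for
stochastic subgradient descent~\cite{NJLS}.

\subsection{Saddle-point problems}
Let $X$ and $Y$ be compact convex sets, and let $S=S_X\times S_Y$ be an open convex
set containing $X\times Y$. Let $\phi(x,y)$ be convex in $x$ and concave in $y$. At
$z=(x,y)$, put
\[
  F_\phi(z)=\partial_x\phi(x,y)\times\partial_y(-\phi)(x,y),\qquad
  \operatorname{gap}(z)=\max_{y'\in Y}\phi(x,y')-\min_{x'\in X}\phi(x',y).
\]

\begin{definition}[Enclosing saddle oracle]\label{def:saddle}
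Suppose $\phi$ is $L$-Lipschitz on $S$. On a query $z\in S$, $r\ge0$, an
\emph{enclosing saddle oracle} with constant $L$ returns $\phi(z)$ and a closed
convex set $G\subset B_L[0]$. The set contains $F_\phi(z')$ for all
$z'\in S\cap B_r[z]$. Moreover, for all $(p,q)\in G$ and $(x',y')\in S$,
\begin{equation}\label{eq:saddleE2}
\begin{aligned}
  \phi(x',y)&\ge\phi(z)+\ip p{x'-x}-3Lr,\\
  -\phi(x,y')&\ge-\phi(z)+\ip q{y'-y}-3Lr .
\end{aligned}
\end{equation}
\end{definition}

Such an oracle supplies a functional subdifferential for each player. The basic
example is
\[
  H_r\phi(z)=\cl\conv\bigcup_{z'\in S\cap B_r[z]}F_\phi(z'),
\]
provided $F_\phi\subset B_L[0]$ on $S$. To check \eqref{eq:saddleE2}, repeat the
proof of Proposition~\ref{prop:rules}(1), with an extra error $Lr$ for moving the
other player's variable.

Our instance is a bilinear chain with small flat regions. For $\tau>0$, define
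$\psi_\tau(a,b)=\min_{|\alpha|\le\tau}\max_{|\beta|\le\tau}(a+\alpha)(b+\beta)$. The
minimax theorem gives
\[
  \psi_\tau(a,b)=\max_{|\beta|\le\tau}\{a(b+\beta)-\tau|b+\beta|\}
  =\min_{|\alpha|\le\tau}\{(a+\alpha)b+\tau|a+\alpha|\}.
\]
These formulas show that $\psi_\tau$ is convex in $a$ with slopes within $\tau$ of
$b$, and concave in $b$ with slopes within $\tau$ of $a$. They also show that
\begin{equation}\label{eq:psi}
\begin{gathered}
  \psi_\tau(a,b)\ge0\ \text{ if }|b|\le\tau,\qquad
  \psi_\tau(a,b)\le0\ \text{ if }|a|\le\tau,\\
  |\psi_\tau(a,b)-ab|\le\tau\max\{|a|,|b|\}.
\end{gathered}
\end{equation}

Take a complete tree with depths $0,\dots,h$ and a large branching factor $B$. Use
one coordinate per node, assigning the even depths to $x$ and the odd depths to $y$.
Let $X$ be the convex hull of the even parts of the indicator vectors of
root-to-leaf paths. Let $Y$ be the convex hull of their odd parts. The diameter of
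$X\times Y$ is at most $\sqrt{2(h+1)}$. Let $S_X$ and $S_Y$ be the open
$\frac12$-neighborhoods of $X$ and $Y$.

Choose a uniformly random spine $w_0,\dots,w_h$, and write $z_k$ for the entry of
$z$ at $w_k$. On $X\times Y$ we have $z_0=1$, and each of the sequences
$z_0,z_2,\dots$ and $z_1,z_3,\dots$ is nonincreasing with values in $[0,1]$. Put
$\tau_k=2^{k-h}/40$, so that $\sum_{k=1}^h\tau_k\le\frac1{20}$. Define
\[
  \phi_k(z)=\begin{cases}
    \psi_{\tau_k}(z_{k-1},z_k)&k\text{ odd},\\
    \psi_{\tau_k}(-z_k,z_{k-1})&k\text{ even},
  \end{cases}
  \qquad\phi_I=\sum_{k\in I}\phi_k,\qquad\phi=\phi_{[1,h]} .
\]
Each $\phi_k$ is convex--concave.

Let $A_k$ be the skew-symmetric map for which $A_kz$ has entry $z_k$ at $w_{k-1}$,
entry $-z_{k-1}$ at $w_k$, and zeros elsewhere. For an interval $I$ of indices, put
$A_I=\sum_{k\in I}A_k$. The slope bounds for $\psi_\tau$ give
\begin{equation}\label{eq:nearlinear}
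  \norm{g-A_Iz}_1\le2\sum_{k\in I}\tau_k\qquad\text{for all } g\in F_{\phi_I}(z).
\end{equation}
The nonzero entries of $A_Iz$ are differences $z_{k+1}-z_{k-1}$ and two boundary
terms. By monotonicity, $\norm{A_Iz}_1\le4$ on $X\times Y$. Since $\norm{A_I}\le2$,
\begin{equation}\label{eq:bounded}
  \norm{A_Iz}\le6\qquad\text{for all } z\in S .
\end{equation}
Thus $F_{\phi_I}\subset B_7[0]$ on $S$, and every $\phi_I$ is $7$-Lipschitz on $S$.

Put $\tau=\tau_1/2$, and now call a coordinate \emph{hot} if its absolute value
exceeds $\tau$. The root is hot at every $z\in S$. Define
\begin{gather*}
  t(z)=\min\bigl\{h,\ 1+\max\{k:|z_k|>\tau\}\bigr\},\\
  K=\{\xi:\ \ip\xi{z'-z''}\le36\text{ for all }z',z''\in S\}.
\end{gather*}
The set $K$ does not depend on the spine.

\begin{lemma}\label{lem:saddleoracle}
For $z\in S$ and $t=t(z)$, we have $\phi(z)=\phi_{[1,t]}(z)$. The sets
\[
  G=B_{19}[0]\cap\bigl(H_r\phi_{[1,t]}(z)+rK\bigr)
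\]
form an enclosing saddle oracle for $\phi$ with constant $19$.
\end{lemma}
\begin{proof}
For $k>t$, both arguments of $\phi_k$ at $z$ have absolute value at most
$\tau\le\tau_k/2$. By \eqref{eq:psi}, for all $x'$ and $y'$,
\[
  \phi(z)=\phi_{[1,t]}(z),\qquad
  \phi(x',y)\ge\phi_{[1,t]}(x',y),\qquad
  \phi(x,y')\le\phi_{[1,t]}(x,y').
\]
The set $H_r\phi_{[1,t]}(z)$ satisfies \eqref{eq:saddleE2} for $\phi_{[1,t]}$ with
error $21r$, and hence also for $\phi$. Adding $rK$ increases the error by at most
$36r$. The total is $57r=3\cdot19r$.

It remains to show that $G$ contains $F_\phi(z')$ for $z'\in S\cap B_r[z]$. If
$k>t$ and $\tau_k>2r$, then $\phi_k$ vanishes near $z'$. The other indices $k>t$
form an interval $I$ with $\sum_{k\in I}\tau_k\le4r$, so it suffices to prove
$F_{\phi_I}(z')\subset rK$.

We have $\norm{A_Iz}_1\le2\tau|I|\le4r$. By \eqref{eq:nearlinear}, every element of
$F_{\phi_I}(z')$ has the form $A_I(z'-z)+e$ with $\norm e_1\le12r$. Let
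$u,u'\in S$. Skew-symmetry and \eqref{eq:bounded} give
\[
  \ip{A_I(z'-z)}{u-u'}=-\ip{z'-z}{A_I(u-u')}\le12r .
\]
Also $\ip e{u-u'}\le24r$, because $\norm{u-u'}_\infty\le2$. The element therefore
lies in $rK$.
\end{proof}

\begin{theorem}\label{thm:saddle}
There are absolute constants $c,Q_0>0$ with the following property. For
$Q=LR/\epsilon\ge Q_0$, there exist sets $X,Y,S$ as above, with $X\times Y$ of
diameter at most $R$, such that every randomized algorithm making at most $cQ^2$
queries has expected gap greater than $\epsilon$ on some convex--concave function
with an enclosing saddle oracle of constant $L$.
\end{theorem}
\begin{proof}
A point of $S$ has at most $P'=(\sqrt{h+1}+1)^2/\tau^2$ hot coordinates. Choose
$B\ge10hP'$. Consider an algorithm that makes $h-1$ queries, and regard its output
as its $h$th point.

In an auxiliary run, answer the $j$th query as in Lemma~\ref{lem:saddleoracle}, but
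compute $t$ from the coordinates $w_0,\dots,w_{j-1}$ only. Then $t\le j$, and the
answer depends only on $w_0,\dots,w_j$. The $j$th point therefore depends only on
$w_0,\dots,w_{j-1}$. Conditionally on these nodes, any fixed node of depth at least
$j$ lies on the spine with probability at most $1/B$. So some $w_k$ with $k\ge j$ is
hot at the $j$th point with probability at most $P'/B$. With probability at least
$9/10$, this happens for no $j\le h$. In that case the auxiliary run is the true
run, and the output $z=(x,y)$ satisfies $|z_h|\le\tau$.

Let $z^\star=(x^\star,y^\star)$ be the indicator vector of the spine, and put
$A=A_{[1,h]}$. Let $b(z)=\sum_{k=1}^h(-1)^{k+1}z_{k-1}z_k$, so that $F_b(z)=\{Az\}$.
By \eqref{eq:psi}, $|\phi-b|\le\frac1{20}$ on $X\times Y$. Bilinearity and
skew-symmetry give
\[
  b(x,y^\star)-b(x^\star,y)=\ip{Az}{z-z^\star}
  =-\sum_{k=1}^h(z_k-z_{k-1})=1-z_h .
\]
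Thus $\operatorname{gap}(z)\ge1-\tau-\frac1{10}\ge\frac45$ with probability at least
$9/10$. The gap is always nonnegative, so its expectation exceeds $\frac12$.

For this instance, the constant times the diameter, divided by $\frac12$, is at most
$38\sqrt{2(h+1)}$. Take $h=\lfloor Q^2/2888\rfloor-1$ and rescale.
\end{proof}

Projected subgradient descent--ascent attains gap $\epsilon$ with $O(Q^2)$ queries
of radius zero~\cite{NJLS}. The complexity in this model is therefore
$\Theta(Q^2)$.

\section{Conclusion}
Enclosing functional subdifferentials can take the place of proximal maps in
nonsmooth finite-sum minimization. With one projection onto one component's set per
step, they give the rate $O(\sqrt m\,LR/\epsilon)$. This is optimal up to logarithms
for $LR/\epsilon\le m\le(LR/\epsilon)^2$. For general convex--concave problems, the
same kind of oracle gives no worst-case improvement over a single subgradient.

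We have not determined the finite-sum complexity for $m<LR/\epsilon$, or whether our
upper bound holds under the weaker axioms of~\cite{JR}. It also remains open whether
the lower bounds hold for the exact Goldstein subdifferential, and whether the
saddle-point bound holds on Euclidean balls.

\begin{thebibliography}{99}\small
\bibitem{AFC} A.~Alacaoglu, O.~Fercoq, and V.~Cevher. On the convergence of
stochastic primal-dual hybrid gradient. \emph{SIAM J. Optim.}, 32, 2022.
\bibitem{Kat} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic
gradient methods. \emph{J. Mach. Learn. Res.}, 18, 2018.
\bibitem{Ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford,
and K.~Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem{CERS} A.~Chambolle, M.~J. Ehrhardt, P.~Richt\'arik, and C.-B. Sch\"onlieb.
Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging
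applications. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{Cut} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration.
\emph{ICML}, 2019.
\bibitem{SAGA} A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental
gradient method with support for non-strongly convex composite objectives.
\emph{NIPS}, 2014.
\bibitem{DG} J.~Diakonikolas and C.~Guzm\'an. Optimization on a finer scale: Bounded
local subgradient variation perspective. arXiv:2403.16317, 2024.
\bibitem{Gol} A.~A. Goldstein. Optimization of Lipschitz continuous functions.
\emph{Math. Program.}, 13, 1977.
\bibitem{JR} K.~Jia and M.~Rinard. TRAFS: A nonsmooth convex optimization algorithm
with $\mathcal O(1/\epsilon)$ iteration complexity. arXiv:2311.06205, 2023.
\bibitem{LZ} Z.~Lin and Z.~Zhang. Accelerated prox-level methods for unknown
piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680, 2026.
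\bibitem{Nem} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for
variational inequalities with Lipschitz continuous monotone operators and smooth
convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15, 2004.
\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic
approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19, 2009.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes} Y.~Nesterov. Smooth minimization of non-smooth functions.
\emph{Math. Program.}, 103, 2005.
\bibitem{NS} Y.~Nesterov and V.~Shikhman. Quasi-monotone subgradient methods for
nonsmooth convex minimization. \emph{J. Optim. Theory Appl.}, 165, 2015.
\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for
convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185, 2021.
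\bibitem{RS} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with
predictable sequences. \emph{NIPS}, 2013.
\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press,
1970.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing
composite objectives. \emph{NIPS}, 2016.
\bibitem{ZX} Y.~Zhang and L.~Xiao. Stochastic primal-dual coordinate method for
regularized empirical risk minimization. \emph{J. Mach. Learn. Res.}, 18, 2017.
\end{thebibliography}
\end{document}
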